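# A Direct Proof of Corrected Minimax Inequalities for Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Chen, Teo and Yang stated two minimax inequalities for continuous compact-valued mappings on a product of compact convex sets, naturally quasiconvex in one variable and properly quasiconcave in the other. Their main theorem cannot be proved as stated: we give a counterexample in the plane. We prove it after replacing one hypothesis by the condition that their argument actually uses. The replacement loses nothing for single-valued mappings or for mappings with values in the real line. The proof is one short connectedness argument. It uses no scalarization and no minimax, fixed point or separation theorem. The same argument gives their second inequality, once the order of the variables in one hypothesis is corrected.

**Keywords:** Minimax inequality, set-valued mapping, cone quasiconvexity, connectedness, counterexample.

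## 1 INTRODUCTION

We work with real Hausdorff topological vector spaces $X$, $Z$ and $V\neq\{0\}$, and with nonempty compact convex sets $X_0\subset X$ and $Z_0\subset Z$. The space $V$ is ordered by a pointed closed convex cone $S$ with nonempty interior: $y\le y'$ means $y'-y\in S$.

**Definition 1.1** For $A\subset V$, the sets of minimal and weakly minimal points are
$$\operatorname{Min}A=\{y\in A: A\cap(y-S)=\{y\}\},\qquad \operatorname{Min}_WA=\{y\in A: A\cap(y-\operatorname{int}S)=\emptyset\}.$$
Replacing $S$ by $-S$ defines $\operatorname{Max}A$ and $\operatorname{Max}_WA$. Since $0\notin\operatorname{int}S$, minimal points are weakly minimal and maximal points are weakly maximal.

**Definition 1.2** A set-valued mapping $F$ is *upper semicontinuous* if $\{p:F(p)\subset O\}$ is open for each open set $O$. It is *lower semicontinuous* if $\{p:F(p)\cap O\ne\emptyset\}$ is open for each open set $O$, and *continuous* if it is both.

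For $F:X_0\times Z_0\to2^V$, write $F(x,Z_0)=\bigcup_{z\in Z_0}F(x,z)$ and $F(X_0,z)=\bigcup_{x\in X_0}F(x,z)$. Put
$$\Gamma(x)=\operatorname{Min}_WF(x,Z_0),\qquad K=\bigcup_{x\in X_0}\Gamma(x),\qquad L=\bigcup_{z\in Z_0}\operatorname{Max}_WF(X_0,z),$$
$$M=\operatorname{Max}K,\qquad N=\operatorname{Min}L,\qquad W=\bigcap_{x\in X_0}(\Gamma(x)+S).$$
Thus $M$ is the max-min set and $N$ is the min-max set. The basic assumptions are as follows, where $[a,b]$ denotes a segment.

**(A1)** $F$ is continuous and has nonempty compact values.

**(A2)** $F(x,\cdot)$ is naturally $S$-quasiconvex for each $x$: if $z\in[z_1,z_2]\subset Z_0$, then
$$F(x,z)\subset\operatorname{co}\bigl(F(x,z_1)\cup F(x,z_2)\bigr)-S.$$

**(A3)** $-F(\cdot,z)$ is properly $S$-quasiconvex for each $z$: if $x\in[a,b]\subset X_0$, then
$$F(a,z)\subset F(x,z)-S\quad\text{or}\quad F(b,z)\subset F(x,z)-S.$$

Inclusions between max-min and min-max sets were studied by Ferro [1, 2] and Tanaka [14] for vector-valued functions, and by Li, Chen and Lee [9] for set-valued mappings. Li, Chen, Teo and Yang [10] add to (A1)–(A3) the hypothesis

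**(H)** for each $u\in X_0$ there is $v\in Z_0$ with $F(u,v)\subset M-S$.

Their main result, [10, Theorem 3.1], asserts that if $\Gamma(x_0)\subset W$ for some $x_0\in X_0$, then
$$\Gamma(x_0)\subset N+S, \tag{1}$$
and that if also $M\subset W$, then
$$M\subset N+S. \tag{2}$$
Their second inequality, with the names of the variables exchanged, is
$$N\subset M+\bigl(V\setminus(S\setminus\{0\})\bigr). \tag{3}$$
Their method is to compose $F$ with a nonlinear scalarization function, transfer each hypothesis to the composite, and quote a minimax theorem for scalar set-valued mappings. Later variants appear in [11, 12], and related inequalities are derived from fixed point theorems in [13, 16].

**The main theorem of [10] is false as stated.** Example 3.1 satisfies all its hypotheses and violates both (1) and (2). We know of no earlier counterexample. We prove the theorem with (H) replaced by

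**(H′)** for each $\alpha\in W$ and each $u\in X_0$ there is $v\in Z_0$ with $F(u,v)\subset\alpha-S$.

This condition is equivalent to the inequality that [10] incorrectly deduces from (H) and then uses (Remark 2.2). It is automatic for single-valued $F$, and it is equivalent to (H) when $V=\mathbb R$ and $S=\mathbb R_+$. We also prove (3) under (A1)–(A3) and the unchanged hypothesis (H).

The simplification is to work directly with the sets $\{z:F(x,z)\subset C\}$ for a convex set $C\subset V$. This removes both the scalarization and the scalar minimax theorem. The connectedness technique that we apply to these sets is classical. It goes back to Wu [15] and Joó [5], and Kindler [6] and Horvath [4] treat abstract intersection theorems of this kind.

**Remark 1.1** We read two definitions of [10] in their standard form. First, lower semicontinuity is phrased there with sequences, which we read as nets. This changes nothing for metrizable domains or single-valued continuous mappings. Second, [10, Definition 2.3(i)] has $-S$ where $+S$ is meant; compare [10, Remark 2.1] and [13, Definition 2.2]. Condition (A3) uses the intended sign. The printed sign would admit $(x-z)^2$ on $[0,1]^2$, for which (2) says $0\ge1/4$. The counterexamples in Section 3 work under either reading of these definitions.

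The only preliminary facts we need are standard (compare [10, Lemmas 1.1 and 1.2]), and we include their proofs.

**Lemma 1.1**

(i) *If $A\subset V$ is compact, then $A\subset\operatorname{Min}A+S$ and $A\subset\operatorname{Max}A-S$.*

(ii) *Under* (A1), *the sets $F(x,Z_0)$, $F(X_0,z)$, $K$ and $L$ are compact.*

**Proof.** (i) Let $y\in A$. As $c$ runs through a chain in $A\cap(y-S)$, the nonempty compact sets $A\cap(c-S)$ are nested. A common point of them is a lower bound for the chain. Zorn's lemma now gives a minimal point of $A$ below $y$. For the second inclusion, replace $S$ by $-S$.

(ii) The graph $G$ of $F$ is compact. Indeed, finitely many members of any open cover of $G$ cover a given fibre $\{p\}\times F(p)$. By the tube lemma and upper semicontinuity, they cover $G$ over a neighborhood of $p$, and finitely many such neighborhoods cover $X_0\times Z_0$. Hence $F(x,Z_0)$ and $F(X_0,z)$ are compact.

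The set of pairs $(z,y)$ for which $F(X_0,z)$ meets $y+\operatorname{int}S$ equals
$$\bigcup_{u\in X_0,\ c\in V}\{z:F(u,z)\cap(c+\operatorname{int}S)\ne\emptyset\}\times(c-\operatorname{int}S).$$
To see this, take $c$ midway between $y$ and a point of the intersection. This set is open by lower semicontinuity. The triples $(x,z,y)\in G$ with $(z,y)$ outside it therefore form a compact set, whose projection to $V$ is $L$. The argument for $K$ is symmetric. $\square$

Section 2 contains the connectedness argument and discusses (H′). Section 3 derives the inequalities and gives the examples.

## 2 SET-VALUED MAPPINGS AND THEIR LEVEL SETS

**Theorem 2.1** *Assume* (A1)–(A3). *Let $C\subset V$ be closed and convex, with $C-S\subset C$. Suppose that for each $x\in X_0$ there is $z\in Z_0$ with $F(x,z)\subset C$. Then $F(X_0,\bar z)\subset C$ for some $\bar z\in Z_0$, and $N\cap C\neq\emptyset$.*

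**Proof.** The set $R=\{(x,z)\in X_0\times Z_0:F(x,z)\subset C\}$ is closed by lower semicontinuity, and hence compact. Its sections $R(x)=\{z:(x,z)\in R\}$ are nonempty by hypothesis and convex by (A2). By (A3),
$$R(x)\subset R(a)\cup R(b)\qquad\text{for }x\in[a,b]. \tag{4}$$

*Claim. If a closed convex set $T\subset Z_0$ meets every $R(x)$, then so does $T\cap R(a)$, for each $a\in X_0$.*

Write $T_x=T\cap R(x)$ and fix $b\in X_0$. The two sets
$$\{x\in[a,b]:T_x\cap T_a\ne\emptyset\},\qquad\{x\in[a,b]:T_x\cap T_b\ne\emptyset\}$$
are closed, being projections of the compact sets $R\cap([a,b]\times T_a)$ and $R\cap([a,b]\times T_b)$. They contain $a$ and $b$ respectively, and they cover $[a,b]$ by (4). Since a segment is connected, they share a point $x$. The convex set $T_x$ then meets both of the closed sets $T_a$ and $T_b$, and by (4) it lies in their union. Since $T_x$ is connected, $T_a\cap T_b\ne\emptyset$. This proves the claim.

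Starting from $T=Z_0$ and applying the claim repeatedly, we find that any finitely many of the sets $R(x)$ have a common point. By compactness, all of them have a common point $\bar z$. Thus $F(X_0,\bar z)\subset C$.

By Lemma 1.1, we may choose $y\in\operatorname{Max}F(X_0,\bar z)\subset L$ and then $n\in N$ with $n\le y$. Hence $n\in C-S\subset C$. $\square$

**Remark 2.1** One could also shorten [10] by applying Sion's minimax theorem to the maximum of the scalarized mapping. That route still needs the scalarization, and it moves the main work into Sion's theorem. The elementary proofs of that theorem [3, 7, 8] themselves use connectedness and induction. Here the compactness of $R$ allows this argument to be made once, for a single set $C$, with no auxiliary levels or limits.

**Proposition 2.1** *Assume* (A1).

(i) *If $F$ is single-valued, then* (H) *and* (H′) *both hold.*

(ii) *If $V=\mathbb R$ and $S=\mathbb R_+$, then* (H) *and* (H′) *are equivalent.*

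**Proof.** (i) Write $F=\{f\}$. The set $\Gamma(u)$ is nonempty and consists of values $f(u,v)$. So (H′) follows from $W\subset\Gamma(u)+S$, and (H) follows from $\Gamma(u)\subset K\subset M-S$.

(ii) Here $M=\{m\}$ and $W=[m,\infty)$, where $m=\max_x\min F(x,Z_0)$. Both conditions say that each $u$ admits $v$ with $\max F(u,v)\le m$. $\square$

**Remark 2.2** This comparison with [10] is not used in our proofs. Fix $k\in\operatorname{int}S$, and let $\xi_a(y)=\min\{t:y\le a+tk\}$ be the Gerstewitz function. Put
$$r(a)=\max_{x\in X_0}\min\xi_a(F(x,Z_0)).$$
In the proof of [10, Theorem 3.1], hypothesis (H) serves only to obtain, through [10, Lemma 2.4], the statement
$$\forall a\in V\ \ \forall u\in X_0\ \ \exists v\in Z_0:\quad\max\xi_a(F(u,v))\le r(a). \tag{5}$$
This is equivalent to (H′). If $\alpha\in W$, then $r(\alpha)\le0$, so (5) gives $F(u,v)\subset\alpha-S$. Conversely, $a+r(a)k\in W$, and (H′) at this point is (5).

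The error in the proof of [10, Lemma 2.4] is the assertion that every weakly minimal point of a set minimizes $\xi_a$ on that set. We claim no novelty for condition (5). To our recollection, conditions of this form are assumed outright in later work such as [11].

## 3 THE MINIMAX INEQUALITIES

**Theorem 3.1** *Assume* (A1)–(A3).

(i) *Let $\alpha\in V$. If each $u\in X_0$ admits $v\in Z_0$ with $F(u,v)\subset\alpha-S$, then $\alpha\in N+S$.*

(ii) *If* (H′) *holds, then $W\subset N+S$. In particular, $\Gamma(x_0)\subset W$ implies* (1), *and $M\subset W$ implies* (2).

**Proof.** Theorem 2.1 with $C=\alpha-S$ gives $n\in N$ with $n\le\alpha$, which is (i). Under (H′), part (i) applies to every $\alpha\in W$. $\square$

Unlike [10], we do not need a point $x_0$ with $\Gamma(x_0)\subset W$ to obtain (2). The next corollary lists cases in which no hypothesis of [10] has to be replaced.

**Corollary 3.1** *Assume* (A1)–(A3).

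(i) *If $F$ is single-valued, then $\Gamma(x_0)\subset W$ implies* (1), *and $M\subset W$ implies* (2).

(ii) *If* (H) *holds, then every upper bound of $M$ belongs to $N+S$. In particular,* (2) *holds if $M$ is a singleton.*

(iii) *If* (H) *holds, $V=\mathbb R$ and $S=\mathbb R_+$, then $M=N$, and $\Gamma(x_0)\subset W$ implies* (1).

**Proof.** Part (i) follows from Proposition 2.1(i) and Theorem 3.1(ii). For (ii), an upper bound $\alpha$ of $M$ satisfies $M-S\subset\alpha-S$, so Theorem 3.1(i) applies.

For (iii), write $M=\{m\}$ and $N=\{n\}$. Part (ii) gives $n\le m$. The reverse inequality holds because $\min F(x,Z_0)\le\max F(X_0,z)$ for all $x$ and $z$. The last assertion follows from Proposition 2.1(ii) and Theorem 3.1(ii). $\square$

**Remark 3.1** Part (i) contains [10, Corollary 3.1] in full. This is the result with which [10] answers part of a question of Ferro. The equality in (iii) is the scalar minimax theorem quoted as [10, Theorem 2.1], which is here a consequence of the proof.

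**Example 3.1** (Failure of [10, Theorem 3.1].) Let $X_0=Z_0=[0,1]$, $V=\mathbb R^2$ and $S=\mathbb R^2_+$. With $p=(1,-1)$ and $k=(1,1)$, define
$$F(x,z)=\{zp+tk:0\le t\le z\}=z\,[p,p+k].$$
This mapping is continuous and has compact convex values. It satisfies (A2) because $z\mapsto zq$ is linear for each $q\in[p,p+k]$. It satisfies (A3) because it does not depend on $x$.

A point $zp+tk$ with $t>0$ is not weakly minimal in $F(x,Z_0)$, since it lies in $zp+\operatorname{int}S$. The points $zp$ minimize $y_1+y_2$ on $F(x,Z_0)$, so they are weakly minimal. They are also pairwise incomparable. Hence
$$\Gamma(x)=M=[0,p]\subset[0,p]+S=W\qquad\text{for all }x.$$
Moreover $F(u,0)=\{0\}\subset M$, so (H) holds. All hypotheses of [10, Theorem 3.1] are therefore satisfied.

On the other hand, $\operatorname{Max}_WF(X_0,z)=\{(2z,0)\}$, so $N=\{0\}$. Both (1) and (2) would give $(1,-1)\in\mathbb R^2_+$, which is false.

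**Remark 3.2** Inclusion (1) is not rescued by strengthening (H) to require $F(u,v)\subset m-S$ for all $m\in M$. Take $p=(0,-1)$ in Example 3.1. The points $zp$ now minimize $y_1$, and we get $\Gamma(x)=[0,p]$ and $F(u,0)=M=N=\{0\}$. Again $p\notin N+S$.

**Example 3.2** Condition (H′) also covers cases outside Corollary 3.1. With the same spaces, let $F(x,z)=(x,0)+[0,z]^2$. Then (A1)–(A3) hold and $W=(1,0)+S$. Since $F(u,0)=\{(u,0)\}$, condition (H′) holds with $v=0$. Both $\Gamma(1)$ and $M=\{(1,1),(2,0)\}$ lie in $W$, so Theorem 3.1 gives (1) with $x_0=1$, and also (2).

For the second inequality, (H) itself is enough.

**Theorem 3.2** *Assume* (A1)–(A3) *and* (H). *Then* (3) *holds.*

**Proof.** Suppose that some $n\in N$ violates (3). After translating $F$, we may assume $n=0$. Then $M\subset(-S)\setminus\{0\}$. By Lemma 1.1 and pointedness, the compact set $K\subset M-S$ also lies in $(-S)\setminus\{0\}$, and so it is disjoint from $S$.

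Fix $k\in\operatorname{int}S$. Since $S$ is closed, each $y\in K$ admits $\varepsilon>0$ with $b=y+\varepsilon k\notin S$, and then $y\in b-\operatorname{int}S$. By compactness, there are $b_1,\dots,b_r\notin S$ such that the nonempty convex sets $D_i=(-S)\cap(b_i-S)$ cover $K$. Let $C$ be the closed convex hull of $D_1\cup\dots\cup D_r$. Since $D_i-S\subset D_i$, we have
$$C-S\subset C\qquad\text{and}\qquad M-S\subset C\subset-S.$$

In a convex combination $y=\sum_{i=1}^r\lambda_iy_i$ with $y_i\in D_i$, some $\lambda_j$ is at least $1/r$. As every $y_i\le0$,
$$y\le\lambda_jy_j\le y_j/r\le b_j/r.$$
Thus $C$ lies in the closed set $\bigcup_j(b_j/r-S)$, which does not contain $0$.

By (H) and Theorem 2.1, there is $n'\in N\cap C$. Then $n'\in L$, $n'\le0$ and $n'\ne0$. This contradicts the minimality of $0$ in $L$. $\square$

**Corollary 3.2** *If $F$ is single-valued and satisfies* (A1)–(A3), *then* (3) *holds.*

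**Proof.** Combine Proposition 2.1(i) with Theorem 3.2. $\square$

**Remark 3.3** Corollary 3.2 is [10, Corollary 3.2] with the variables renamed. In [10, Theorem 3.2], the roles of $x$ and $z$ are exchanged in the convexity assumptions and in the conclusion, but not in (H). Theorem 3.2 above is that statement with the exchange made throughout. The following example shows that the printed version fails.

**Example 3.3** Let $X_0=Z_0=[0,1]$, $V=\mathbb R$, $S=\mathbb R_+$ and $F(x,z)=[0,z]$. The continuity and convexity assumptions of [10, Theorem 3.2] hold, and its hypothesis (iv) holds with $v=0$. However,
$$\operatorname{Min}\bigcup_x\operatorname{Max}_WF(x,Z_0)=\{1\},\qquad\operatorname{Max}\bigcup_z\operatorname{Min}_WF(X_0,z)=\{0\}.$$
Its conclusion would therefore say that $1\in(-\infty,0]$.
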